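# An Elementary Analysis of Multi-Armed Bandits with Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the actions of a bandit problem are the leaves of a tree, and nearby leaves have nearby losses. Eldowa et al. (2026) showed that two observations per round then give best-of-both-worlds regret bounds governed by an effective number of actions. Their proof rests on a duality theory for sums of Legendre functions. We give a short, self-contained proof of the same theorem, for the same algorithm and tuning, with smaller constants. The new ingredient is a one-sided Pinsker-type inequality for the $1/2$-Tsallis divergence. It follows from one application of Cauchy–Schwarz and controls stability at every learning rate. The proof therefore needs no convex conjugates, no local norms, no recentring of the loss estimates and no step-size condition. It also covers full-path and $m$-point feedback, and it shows that the algorithm's burn-in phase can be dropped, together with the additive terms it causes.

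## 1 Introduction

Picture an online bookshop that must suggest a title to each arriving customer. Its stock is sorted by subject, then by author, then by title, and books filed close together tend to please a customer about equally. The cost of learning what to suggest ought to depend mostly on the number of subjects, less on the number of authors, and only mildly on the number of titles.

Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard (2026) model such problems by placing the $K$ actions at the leaves of a tree. They show that with one observation per round, the tree does not in general improve the $\sqrt{KT}$ rate. Their main theorem says that two observations, both paid for, are enough. It concerns follow-the-regularized-leader (FTRL) with a nested Tsallis regularizer. The regret is of order $\sqrt{K_{\mathrm{eff}}T}$ against an adversary and $K^{\mathrm{sto}}_{\mathrm{eff}}\ln T$ in the stochastic regime, and both effective quantities can be far below their unstructured counterparts.

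The algorithm takes three lines to state, but its analysis occupies two appendices containing seventeen auxiliary results. Most of these serve to bound the variance, or stability, term of FTRL. One difficulty is present even without a tree: a logarithmic bound requires this term to vanish as the learner concentrates on one action. The usual remedy is to subtract a data-dependent constant from the loss estimate. This creates negative coordinates, which call for a restriction on the learning rate and a new second-moment calculation. We show that the whole detour can be avoided.

### 1.1 Contributions

**(1) A stability bound with no restriction on the learning rate.** Lemma 1 bounds the mass that one coordinate can lose in terms of the Tsallis divergence. It holds on the entire simplex, and the resulting variance bound vanishes at the vertices.

**(2) A short proof of the two-point theorem.** Theorem 4 recovers both bounds of the main theorem of Eldowa et al. (2026), with every constant reduced. Its complete proof consists of Appendices A and C and uses only calculus and elementary inequalities. Their full-path and $m$-point theorems follow from the same argument (Theorems 3 and 6).

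**(3) Removal of the burn-in.** The original tuning holds each learning rate constant for an initial period. We show that the plain $\sqrt t$ schedule also works and gives bounds with no additive term. This removes an assumption from the application to Lipschitz bandits (Corollary 5).

### 1.2 Related Work

**Bandits with tree-structured actions.** Martin et al. (2022) introduced nested bandits, with full-path feedback and a nested Shannon entropy. The model, algorithms and effective quantities studied here are those of Eldowa et al. (2026). So is the observation that the mean of the estimator telescopes along a path. Eldowa and Gaillard (2026) extend the two-point scheme to adversarial contextual problems, using the Shannon entropy. The duality lemmas of Eldowa et al. (2026) apply to general Legendre functions. Our argument is specific to the square root, which is the case their regret theorems use.

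**Analyses of Tsallis-INF.** The $1/2$-Tsallis regularizer goes back to Audibert and Bubeck (2009), and its best-of-both-worlds guarantee is due to Zimmert and Seldin (2021). The simplest analysis we know is that of Lee and Orabona (2025), for unstructured bandits. It avoids conjugates and bounds the variance term in four steps:

- pass to a local norm at an intermediate point;
- recentre the losses;
- control an unconstrained update under a step-size condition;
- compute the second moment of the recentred estimate.

Lemma 1 replaces all four steps, so our proof is simpler even for a tree of depth one. From these works we keep the standard FTRL telescoping and the idea of bounding both bias and variance by a sum of square roots that omits one coordinate. We also keep the self-bounding argument (Wei and Luo, 2018; Zimmert and Seldin, 2021). These steps are proved in full below.

**Stability and Pinsker-type inequalities.** Charging the movement of a heavy coordinate to the remaining ones is a known idea. Ito et al. (2024) treat the largest coordinate separately, under a bound on the size of the losses. A minimum between a term for the played arm and a term for the other arms appears in Zhang (2026, Lemma A.1), with exponent $3/2$ on both. As Section 3 explains, lowering the second exponent to $1/2$ is what permits a bound for all learning rates. Beretta et al. (2026) prove Pinsker inequalities for Tsallis divergences in terms of total variation. Lemma 1 instead concerns one coordinate and has a constant that depends on the base point, like the local Pinsker inequality for relative entropy in Garivier et al. (2019).

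## 2 Preliminaries

**The tree.** The action set $\mathcal A$ is the set of leaves of a rooted tree, all at depth $L$. Let $V_j$ be the set of nodes at depth $j$, so that $V_0$ contains only the root and $V_L=\mathcal A$. Write $\mathrm{an}_j(a)$ for the ancestor of $a$ in $V_j$. Let $\mathcal P$ be the set of distributions on $\mathcal A$, and let $e_a$ be the point mass at $a$. For $p\in\mathcal P$, we denote by $p[v]$ the mass of the leaves below $v$, and by $p(\cdot\mid v)$ the distribution $p$ conditioned on those leaves.

**The losses.** There are known scales $\sigma_1\ge\dots\ge\sigma_L>0$ such that every loss function $y_t:\mathcal A\to\mathbb R$ satisfies
$$
|y_t(a)-y_t(b)|\le\sigma_j\qquad\text{whenever }\mathrm{an}_{j-1}(a)=\mathrm{an}_{j-1}(b). \tag{1}
$$
Positivity is harmless, since leaves that separate only at levels of scale zero have identical losses and can be merged.

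**The game.** In round $t$ the environment chooses $y_t$, possibly at random and depending on the past. Using fresh randomness, the learner plays $A_{t,1},\dots,A_{t,m}$ and observes their losses. The regret is
$$
\mathrm{Reg}^{(m)}_T=\mathbb E\sum_{t=1}^T\frac1m\sum_{i=1}^m y_t(A_{t,i})-\min_{a\in\mathcal A}\mathbb E\sum_{t=1}^T y_t(a).
$$
We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given the past and the environment's choice in round $t$. The logarithmic bounds hold under the following condition, which covers i.i.d. losses with a unique best action.

**Condition 1.** There is a function $\Delta:\mathcal A\to[0,\infty)$, vanishing on at most one action, such that $\mathrm{Reg}^{(m)}_T\ge\mathbb E\sum_{t=1}^T\frac1m\sum_{i=1}^m\Delta(A_{t,i})$.

**Effective numbers of actions.** Let $\Delta_v$ be the minimum of $\Delta$ over the leaves below $v$, and put $\Gamma_j=\sum_{v\in V_j:\,\Delta_v>0}1/\Delta_v$. For $r\in[0,\infty)^L$, define
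$$
K_{\mathrm{eff}}(r)=\Big(\sum_{j=1}^L r_j\sqrt{|V_j|}\Big)^2,\qquad
K^{\mathrm{sto}}_{\mathrm{eff}}(r)=\Big(\sum_{j=1}^L r_j\sqrt{\Gamma_j}\Big)^2 .
$$
Operations on vectors, as in $\sigma/\sqrt\delta$, are taken coordinatewise.

## 3 Basic Results for the Tsallis Regularizer

We begin without a tree. Let $p$ and $q$ be distributions on a finite set $V$, where $p$ has full support. Define
$$
D(q,p)=\sum_{w\in V}\frac{\big(\sqrt{q(w)}-\sqrt{p(w)}\big)^2}{2\sqrt{p(w)}},\qquad
\mu(v)=\min\Big\{\sqrt{p(v)},\ \sum_{w\ne v}\sqrt{p(w)}\Big\}.
$$
The first quantity is the Bregman divergence of $-\sum_w\sqrt{p(w)}$.

An importance-weighted estimate puts a loss $g/p(v)\ge0$ on a single coordinate $v$. Moving from $p$ to $q$ reduces this loss only by taking mass away from $v$. The divergence charges for that mass twice: at $v$, where it leaves, and at the other coordinates, where it arrives. This is the origin of the two terms in $\mu(v)$.

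**Lemma 1.** *For every $v\in V$,*
$$
\big(p(v)-q(v)\big)_+^2\le 8\,p(v)\,\mu(v)\,D(q,p). \tag{2}
$$
*Consequently, for all $g\ge0$ and $\beta>0$,*
$$
g\Big(1-\frac{q(v)}{p(v)}\Big)\le\beta D(q,p)+\frac{2g^2}{\beta}\cdot\frac{\mu(v)}{p(v)}. \tag{3}
$$

When $v$ is drawn from $p$, the mean of $\mu(v)/p(v)$ is $\sum_v\mu(v)$. This is at most $2\sum_{v\ne v^\circ}\sqrt{p(v)}$ for every $v^\circ\in V$, which is exactly the form that a best-of-both-worlds analysis needs.

A second-order expansion around $p$ would suggest the smaller quantity $\sum_{w\ne v}p(w)^{3/2}$ when $p(v)$ is close to $1$. No such bound holds on the whole simplex. For $p=(1-\varepsilon,\varepsilon)$ and $q=(0,1)$ we have $D(q,p)\sim1/(2\sqrt\varepsilon)$, so (2) forces $\mu(1)$ to be at least of order $\sqrt\varepsilon$. Accepting the square root costs nothing in the rate, because the bias term of FTRL is already of that size.

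We now return to the tree. All the algorithms below draw $A_{t,1}$ from
$$
p_t=\operatorname*{argmin}_{p\in\mathcal P}\ \Big\langle\sum_{s<t}z_s,\,p\Big\rangle-\sum_{j=1}^L\beta_{t,j}H_j(p),
\qquad H_j(p)=\sum_{v\in V_j}\big(\sqrt{p[v]}-p[v]\big). \tag{4}
$$
With $v_{t,j}=\mathrm{an}_j(A_{t,1})$, their loss estimates have the form
$$
z_t(a)=\sum_{j=1}^L g_{t,j}\,\frac{\mathbf 1\{\mathrm{an}_j(a)=v_{t,j}\}}{p_t[v_{t,j}]}, \tag{5}
$$
where the numbers $g_{t,j}$ are computed from the feedback. Each level contributes a single node to (5), so Lemma 1 applies level by level.

**Proposition 2.** *Let $\beta_{t,j}=\max\{\gamma\rho_j\sqrt t,\ \theta_j\}$, where $\gamma>0$, $\rho_j>0$ and $\theta_j\ge0$. Put $C=\gamma+4/\gamma$. Suppose that in every round:*

- *(a) each played action has law $p_t$ under $\mathbb P_t$;*
- *(b) $\mathbb E_t[z_t(a)]-y_t(a)$ does not depend on $a$;*
- *(c) $g_{t,j}\ge0$ and $\mathbb E_t[g_{t,j}^2\mid A_{t,1}]\le\rho_j^2$ for every $j$.*

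*Then the algorithm (4)–(5) satisfies*
$$
\mathrm{Reg}^{(m)}_T\le
\begin{cases}
\sqrt{K_{\mathrm{eff}}(\theta)}+2C\sqrt{K_{\mathrm{eff}}(\rho)\,T} & \text{always},\\[3pt]
2\sqrt{K_{\mathrm{eff}}(\theta)}+C^2K^{\mathrm{sto}}_{\mathrm{eff}}(\rho)\ln(eT) & \text{under Condition 1}.
\end{cases}
$$

Both results are proved in Appendix A. The floor $\theta_j$ produces the burn-in phase. The proof does not need it, and we include it only to cover the tunings of Eldowa et al. (2026).

As a first example, take $L=1$, $g_{t,1}=y_t(A_{t,1})\in[0,1]$, $\rho_1=1$, $\theta_1=0$ and $\gamma=4$. This is the version of Tsallis-INF analysed by Lee and Orabona (2025). Proposition 2 gives the bounds $10\sqrt{KT}$ and $25\,\Gamma_1\ln(eT)$, where they obtain $32\sqrt{(K-1)T}$ and $256\,\Gamma_1\ln(eT)$.

## 4 Warm-up: Full-Path Feedback

In the model of Martin et al. (2022), the environment gives each node $v\in V_j$ a loss $\ell_t(v)\in[0,R_j]$, where $R_j>0$ is known. The loss of an action is $y_t(a)=\sum_{j=1}^L\ell_t(\mathrm{an}_j(a))$. The learner plays one action and sees every term of this sum, so it can take $g_{t,j}=\ell_t(v_{t,j})$.

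**Theorem 3.** *With this choice of $g_{t,j}$ and with $\beta_{t,j}=R_j\sqrt{5\max\{t,20\}}$, the algorithm (4)–(5) satisfies*
$$
\mathrm{Reg}^{(1)}_T\le
\begin{cases}
10\sqrt{K_{\mathrm{eff}}(R)}+\frac{18}{5}\sqrt{5K_{\mathrm{eff}}(R)\,T} & \text{always},\\[3pt]
20\sqrt{K_{\mathrm{eff}}(R)}+\frac{81}{5}K^{\mathrm{sto}}_{\mathrm{eff}}(R)\ln(eT) & \text{under Condition 1}.
\end{cases}
$$

Appendix B gives the proof. For the same algorithm, Eldowa et al. (2026) obtain the constants $15,\ 4,\ 30,\ 20$ in place of $10,\ \frac{18}5,\ 20,\ \frac{81}5$.

## 5 Multi-Point Bandit Feedback

Under (1) alone there are no node losses to observe. The learner instead compares its action with a second one drawn from a common subtree. By (1), the difference of the two losses is bounded by the scale of that subtree.

> **Algorithm 1** (two-point FTRL; Eldowa et al., 2026)
>
> **Input:** weights $(\beta_{t,j})$ and a distribution $\delta$ on $\{1,\dots,L\}$ with positive entries.
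>
> In each round $t$:
> 1. Compute $p_t$ by (4). Draw $A_{t,1}\sim p_t$ and, independently, $j_t\sim\delta$.
> 2. Draw $A_{t,2}\sim p_t(\cdot\mid v_{t,j_t-1})$ and play both actions.
> 3. Form $z_t$ by (5) with $g_{t,j}=\mathbf 1\{j=j_t\}\,\big(y_t(A_{t,1})-y_t(A_{t,2})+\sigma_j\big)/\delta_j$.

This scheme meets the hypotheses of Proposition 2 with $\rho_j=2\sigma_j/\sqrt{\delta_j}$, which yields the main theorem.

**Theorem 4.** *(i) Algorithm 1 with $\beta_{t,j}=2\sqrt6\,(\sigma_j/\sqrt{\delta_j})\sqrt{\max\{t,6/\delta_j\}}$ satisfies*
$$
\mathrm{Reg}^{(2)}_T\le
\begin{cases}
12\sqrt{K_{\mathrm{eff}}(\sigma/\delta)}+\frac{20}{3}\sqrt6\,\sqrt{K_{\mathrm{eff}}(\sigma/\sqrt\delta)\,T} & \text{always},\\[3pt]
24\sqrt{K_{\mathrm{eff}}(\sigma/\delta)}+\frac{200}{3}K^{\mathrm{sto}}_{\mathrm{eff}}(\sigma/\sqrt\delta)\ln(eT) & \text{under Condition 1}.
\end{cases}
$$

*(ii) Algorithm 1 with $\beta_{t,j}=4\sigma_j\sqrt{t/\delta_j}$ satisfies*
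$$
\mathrm{Reg}^{(2)}_T\le
\begin{cases}
16\sqrt{K_{\mathrm{eff}}(\sigma/\sqrt\delta)\,T} & \text{always},\\[3pt]
64\,K^{\mathrm{sto}}_{\mathrm{eff}}(\sigma/\sqrt\delta)\ln(eT) & \text{under Condition 1}.
\end{cases}
$$

Part (i) implies the main theorem of Eldowa et al. (2026). That theorem has the same algorithm, tuning and hypotheses, and has the constants $18,\ 8\sqrt6,\ 36,\ 96$ in place of $12,\ \frac{20}3\sqrt6,\ 24,\ \frac{200}3$. Part (ii) shows that the terms involving $\sigma/\delta$ disappear when the burn-in is removed. The proof is in Appendix C, which treats every $m$ between $2$ and $L+1$ at once.

## 6 Application: Lipschitz Bandits without a Burn-in

Let the actions form a metric space $\mathcal X$ of diameter at most $c$, and let the losses be $1$-Lipschitz. We use the tree built by Eldowa et al. (2026). Let $\mathcal X_0$ consist of one point, and for $1\le j\le L$ let $\mathcal X_j\subseteq\mathcal X$ be a finite $c2^{-j}$-cover. Attach each point of $\mathcal X_j$ to a nearest point of $\mathcal X_{j-1}$, and discard the nodes with no descendant at depth $L$. Put $N=\sum_{j=1}^L2^{-2j/3}|\mathcal X_j|^{1/3}$.

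**Corollary 5.** *Run Algorithm 1 on this tree with $\sigma_j=c2^{3-j}$, $\delta_j=2^{-2j/3}|\mathcal X_j|^{1/3}/N$ and the weights of Theorem 4(ii). For all $L$ and $T$, its regret against any fixed point of $\mathcal X$ is at most*
$$
128\,c\,N^{3/2}\sqrt T+c\,2^{-L}T.
$$

The proof is in Appendix D. The corresponding bound of Eldowa et al. (2026) has leading constant $16(9+4\sqrt6)>300$ and assumes $\min_j\delta_j\ge1/T$, which limits the depth in terms of the horizon. Here there is no such limit. For example, if $|\mathcal X_j|\le2^j$ then $N<4$, and every depth $L\ge\frac12\log_2T$ gives regret $O(c\sqrt T)$.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 1

Let $x=p(v)-q(v)$. Both claims are trivial if $x\le0$, so assume $x>0$. Then $V$ has more than one element, and $s=\sum_{w\ne v}\sqrt{p(w)}$ is positive. The term of $D(q,p)$ indexed by $w$ equals
$$
\frac{\big(q(w)-p(w)\big)^2}{2\sqrt{p(w)}\,\big(\sqrt{q(w)}+\sqrt{p(w)}\big)^2}.
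$$
The squared factor in the denominator is at most $4p(v)$ when $w=v$, and at most $4$ otherwise. Since $\sum_{w\ne v}(q(w)-p(w))=x$, Cauchy–Schwarz gives
$$
8D(q,p)\ \ge\ \frac{x^2}{p(v)^{3/2}}+\sum_{w\ne v}\frac{\big(q(w)-p(w)\big)^2}{\sqrt{p(w)}}
\ \ge\ \frac{x^2}{p(v)}\left(\frac1{\sqrt{p(v)}}+\frac{p(v)}{s}\right).
$$
The last bracket is at least $1/\sqrt{p(v)}$. It is also at least $1+p(v)/s\ge1/s$, because $s\ge1-p(v)$. Hence it is at least $1/\mu(v)$, which proves (2). By (2),
$$
\frac{gx}{p(v)}\le2\sqrt{\beta D(q,p)\cdot\frac{2g^2\mu(v)}{\beta\,p(v)}},
$$
and (3) follows from $2\sqrt{ab}\le a+b$. ∎

### A.2 Proof of Proposition 2

Let $F_t$ be the objective in (4), and put $G_t=F_t+\langle z_t,\cdot\rangle$. Set $G_0=0$ and $\beta_{0,j}=0$. Write $D_j(q,p)$ for the divergence $D$ between the distributions $q[\cdot]$ and $p[\cdot]$ on $V_j$. Write $\mu_{t,j}$ for the function $\mu$ associated with $p_t[\cdot]$ on $V_j$.

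**One round.** The minimizer $p_t$ has full support. Indeed, if $p_t(a)=0$, then moving to $(1-\varepsilon)p_t+\varepsilon e_a$ would lower $F_t$ by at least $\beta_{t,L}\sqrt\varepsilon-O(\varepsilon)$. Hence, for every $q\in\mathcal P$, the derivative of $F_t$ at $p_t$ in the direction $q-p_t$ is zero. Apply the identity
$$
\sqrt y=\sqrt x+\frac{y-x}{2\sqrt x}-\frac{(\sqrt y-\sqrt x)^2}{2\sqrt x}
$$
at every node $v$, with $x=p_t[v]$ and $y=q[v]$. The first-order terms cancel, leaving
$$
F_t(q)-F_t(p_t)=\sum_j\beta_{t,j}D_j(q,p_t).
$$
Therefore (5) and one application of (3) per level give
$$
\langle z_t,p_t-q\rangle=\sum_j g_{t,j}\Big(1-\frac{q[v_{t,j}]}{p_t[v_{t,j}]}\Big)\le F_t(q)-F_t(p_t)+U_t,
\qquad
U_t:=\sum_j\frac{2g_{t,j}^2}{\beta_{t,j}}\cdot\frac{\mu_{t,j}(v_{t,j})}{p_t[v_{t,j}]}.
$$
Since $q$ is arbitrary, this says that $G_t(p_t)\le\min_{\mathcal P}G_t+U_t$.

**Summing over rounds.** Put $W_t=\sum_j(\beta_{t,j}-\beta_{t-1,j})H_j(p_t)$. By the definition of $G_t$,
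$$
\langle z_t,p_t\rangle=G_t(p_t)-G_{t-1}(p_t)+W_t\le\min_{\mathcal P}G_t-\min_{\mathcal P}G_{t-1}+U_t+W_t .
$$
The minima telescope. For every action $a$ we have $H_j(e_a)=0$, so $\min_{\mathcal P}G_T\le G_T(e_a)=\sum_tz_t(a)$. Taking for $a$ the comparator in the regret and using (a) and (b), we obtain
$$
\mathrm{Reg}^{(m)}_T=\mathbb E\sum_{t=1}^T\langle z_t,p_t-e_a\rangle\le\mathbb E\sum_{t=1}^T(U_t+W_t).
$$

Now fix any action $a^\circ$, and let
$$
S_{t,j}=\sum_{v\in V_j\setminus\{\mathrm{an}_j(a^\circ)\}}\sqrt{p_t[v]}\ \le\ \sqrt{|V_j|}.
$$
Then $H_j(p_t)=\sum_{v\in V_j}\sqrt{p_t[v]}-1\le S_{t,j}$. Also $\sum_{v\in V_j}\mu_{t,j}(v)\le2S_{t,j}$, by using the second term of the minimum at $\mathrm{an}_j(a^\circ)$ and the first term elsewhere. Since $v_{t,j}$ has law $p_t[\cdot]$, assumption (c) gives
$$
\mathbb E_tU_t\le\sum_j\frac{4\rho_j^2}{\beta_{t,j}}S_{t,j}\le\frac4{\gamma\sqrt t}\sum_j\rho_jS_{t,j}.
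$$
Finally, $0\le\beta_{t,j}-\beta_{t-1,j}\le\gamma\rho_j/\sqrt t+\theta_j\mathbf 1\{t=1\}$. Altogether,
$$
\mathrm{Reg}^{(m)}_T\le\sqrt{K_{\mathrm{eff}}(\theta)}+\mathbb E\sum_{t=1}^T\frac C{\sqrt t}\sum_j\rho_jS_{t,j}. \tag{6}
$$

**The two regimes.** The first bound follows from (6), $S_{t,j}\le\sqrt{|V_j|}$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

Under Condition 1, choose $a^\circ$ to minimize $\Delta$. Every node in the sum $S_{t,j}$ then has $\Delta_v>0$, so Cauchy–Schwarz gives
$$
S_{t,j}^2\le\Gamma_j\sum_{v\in V_j}p_t[v]\Delta_v\le\Gamma_j\langle\Delta,p_t\rangle .
$$
It follows that
$$
\frac C{\sqrt t}\sum_j\rho_jS_{t,j}\le\sqrt{\frac{C^2K^{\mathrm{sto}}_{\mathrm{eff}}(\rho)}{t}\,\langle\Delta,p_t\rangle}\le\frac{C^2K^{\mathrm{sto}}_{\mathrm{eff}}(\rho)}{2t}+\frac12\langle\Delta,p_t\rangle .
$$
By (a) and Condition 1, $\mathbb E\sum_t\langle\Delta,p_t\rangle\le\mathrm{Reg}^{(m)}_T$. Since $\sum_{t\le T}1/t\le\ln(eT)$, inequality (6) yields
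$$
\mathrm{Reg}^{(m)}_T\le\sqrt{K_{\mathrm{eff}}(\theta)}+\tfrac12C^2K^{\mathrm{sto}}_{\mathrm{eff}}(\rho)\ln(eT)+\tfrac12\mathrm{Reg}^{(m)}_T .
$$
The regret is finite by the first bound, so rearranging proves the second. ∎

## Appendix B. Proofs of Section 4

**Proof of Theorem 3.** Assumption (a) holds by construction, and (c) holds with $\rho=R$. Assumption (b) holds because $\mathbb E_tz_t(a)=\sum_j\ell_t(\mathrm{an}_j(a))=y_t(a)$. Apply Proposition 2 with $\gamma=\sqrt5$ and $\theta=10R$, for which $C=\frac95\sqrt5$. ∎

## Appendix C. Proofs of Section 5

We first recall the $m$-point scheme of Eldowa et al. (2026), for $2\le m\le L+1$. The learner draws and plays $A_{t,1}\sim p_t$. Independently, it draws a set $M_t\subseteq\{1,\dots,L\}$ of $m-1$ levels from a fixed distribution with $\delta_j:=\mathbb P(j\in M_t)>0$. For each $j\in M_t$ it draws and plays an action $B_{t,j-1}\sim p_t(\cdot\mid v_{t,j-1})$. For all remaining indices $i\in\{0,\dots,L\}$ it sets $B_{t,i}=A_{t,1}$. It then uses (5) with
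$$
g_{t,j}=\mathbf 1\{j\in M_t\}\,\frac{y_t(B_{t,j})-y_t(B_{t,j-1})+\sigma_j}{\delta_j}.
$$
Algorithm 1 is the case $M_t=\{j_t\}$, in which $B_{t,j_t}=A_{t,1}$ and $B_{t,j_t-1}=A_{t,2}$.

**Theorem 6.** *Let $\gamma>0$, $\theta_j\ge0$ and $C=\gamma+4/\gamma$. With $\beta_{t,j}=\max\{2\gamma\sigma_j\sqrt{t/\delta_j},\ \theta_j\}$, the $m$-point scheme satisfies*
$$
\mathrm{Reg}^{(m)}_T\le
\begin{cases}
\sqrt{K_{\mathrm{eff}}(\theta)}+4C\sqrt{K_{\mathrm{eff}}(\sigma/\sqrt\delta)\,T} & \text{always},\\[3pt]
2\sqrt{K_{\mathrm{eff}}(\theta)}+4C^2K^{\mathrm{sto}}_{\mathrm{eff}}(\sigma/\sqrt\delta)\ln(eT) & \text{under Condition 1}.
\end{cases}
$$

**Proof.** We check the assumptions of Proposition 2 with $\rho_j=2\sigma_j/\sqrt{\delta_j}$.

(a) Given $M_t$, each extra action is produced by drawing a node $v$ of a fixed level with probability $p_t[v]$, and then a leaf from $p_t(\cdot\mid v)$. Its law is therefore $p_t$.

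(b) Let $\bar y(v)$ be the mean of $y_t$ under $p_t(\cdot\mid v)$, and fix an action $a$. The event $\{j\in M_t,\ v_{t,j}=\mathrm{an}_j(a)\}$ has probability $\delta_j\,p_t[\mathrm{an}_j(a)]$. Given this event, $B_{t,j-1}$ has law $p_t(\cdot\mid\mathrm{an}_{j-1}(a))$. Likewise $B_{t,j}$ has law $p_t(\cdot\mid\mathrm{an}_j(a))$, whether it is a fresh draw or is set to $A_{t,1}$. Hence
$$
\mathbb E_tz_t(a)=\sum_{j=1}^L\big(\bar y(\mathrm{an}_j(a))-\bar y(\mathrm{an}_{j-1}(a))+\sigma_j\big)=y_t(a)-\langle y_t,p_t\rangle+\sum_{j=1}^L\sigma_j .
$$

(c) Both $B_{t,j}$ and $B_{t,j-1}$ lie below $v_{t,j-1}$, so (1) gives $0\le g_{t,j}\le2\sigma_j\mathbf 1\{j\in M_t\}/\delta_j$. Since $M_t$ is independent of $A_{t,1}$, we get $\mathbb E_t[g_{t,j}^2\mid A_{t,1}]\le4\sigma_j^2/\delta_j$. ∎

**Proof of Theorem 4.** Apply Theorem 6 with $m=2$. The weights in (i) correspond to $\gamma=\sqrt6$ and $\theta_j=12\sigma_j/\delta_j$. Then $C=\frac53\sqrt6$, so $4C=\frac{20}3\sqrt6$ and $4C^2=\frac{200}3$. The weights in (ii) correspond to $\gamma=2$ and $\theta=0$, for which $C=4$. ∎

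Theorem 6 also contains the $m$-point theorem of Eldowa et al. (2026). Their tuning has a parameter $c\ge2$. With $\kappa=\sqrt{c/(c-1)}$, it corresponds to $\gamma=2\kappa$ and $\theta_j=4c\,\sigma_j/\delta_j$, and their four constants are $6c,\ 16\kappa,\ 12c,\ 64\kappa^2$. Theorem 6 gives $4c,\ 4C,\ 8c,\ 4C^2$, which are smaller because $C=2\kappa+2/\kappa<4\kappa$.

## Appendix D. Proofs of Section 6

**Proof of Corollary 5.** A node at depth $k+1$ is within $c2^{-k}$ of its parent. A leaf is therefore within $c2^{2-j}$ of its ancestor at depth $j-1$, and (1) holds with $\sigma_j=c2^{3-j}$. Since $|V_j|\le|\mathcal X_j|$,
$$
\sqrt{K_{\mathrm{eff}}(\sigma/\sqrt\delta)}\le8c\sum_{j=1}^L2^{-j}\sqrt{|\mathcal X_j|/\delta_j}=8cN^{3/2}.
$$
By Theorem 4(ii), the regret against the best leaf is at most $128\,cN^{3/2}\sqrt T$. Every point of $\mathcal X$ is within $c2^{-L}$ of a leaf, which adds at most $c2^{-L}T$. ∎
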